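# Risk-Averse Best Arm Set Identification under the Entropic Value-at-Risk: Tight Bounds with Fixed Budget and Fixed Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonaga et al. (2025) gave an $\widetilde O(K\epsilon^{-2})$ sample bound for identifying, to accuracy $\epsilon$, the Pareto set of $K$ arms under mean and mean-variance risk. They proposed extending their framework to the Entropic Value-at-Risk (EVaR). We determine how far any such extension can go. Let rewards lie in $[0,1]$, let $\tau$ be the tail level and $\delta$ the error probability, and put $\Lambda=\epsilon^{-1}\log(1/\tau)$ and $\ell=\log(1/\delta)$. For small $\epsilon$ and $\log K\le\sqrt\Lambda$, the minimax sample complexity under their simple regret is

$$\Theta\!\left(\Lambda\,e^{\Lambda-\sqrt{2\Lambda}}\left(\ell+\sqrt{K\ell}+\frac{\sqrt K\,\ell}{\Lambda}\right)\right),$$

with either a fixed budget or fixed confidence. The cost is exponential in $1/\epsilon$, yet it grows only as the square root of the number of arms. Every fixed allocation has a cost at least linear in $K$. A more general formula is tight up to constant factors for all $K\le e^{O(1/\epsilon)}$.

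**Keywords:** Stochastic multi-armed bandits; Pareto set identification; Entropic Value-at-Risk; Minimax lower bounds

## 1. Introduction

In pure exploration, a forecaster samples unknown distributions, called arms, and is judged only on its final answer. Either the number of samples or the error probability is fixed in advance. Gabillon et al. (2012) treated both settings with one selection rule.

With several objectives, the answer sought is the Pareto set. Auer et al. (2016) and Kone et al. (2023, 2024) obtained gap-dependent guarantees for this problem. Worst-case bounds were proved by Ararat and Tekin (2023) and, for a special two-objective case, by Cheu et al. (2017). In these works the unknown objectives are expectations, and the worst-case cost is of order $K\epsilon^{-2}$ up to logarithms.

Nonaga et al. (2025) considered two objectives computed from the same distribution, its mean and its mean-variance risk. They introduced a simple regret for sets, and gave guarantees of the same order for their algorithm RAMGapE in both settings. Since variance can miss rare severe losses, they proposed replacing it by a tail measure such as CVaR or EVaR.

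For tail measures, Agrawal et al. (2021) and Ahmadipour and Garivier (2025) found the optimal cost of identifying the single best arm under CVaR and EVaR, respectively. Their results concern a fixed instance as $\delta\to0$. Duchi and Namkoong (2021) proved estimation lower bounds for worst-case means over divergence balls, of which EVaR is the Kullback–Leibler case. Bartl and Tangpi (2020) showed that risk measures need not admit polynomial estimation rates. The device of hiding a rare extreme loss comes from this literature, and it already explains why some exponential cost should appear. It does not give the exponent of the Pareto problem, or its dependence on $K$ and $\delta$.

We determine the minimax sample complexity of mean–EVaR Pareto set identification up to constant factors. The result has three features.

1. **The exact order in $\epsilon$.** At constant confidence, two arms already require order $\Lambda e^{\Lambda-\sqrt{2\Lambda}}$ samples. The correction $\sqrt{2\Lambda}$ arises because both objectives come from one distribution.
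2. **Sublinear growth in $K$.** Adaptive sampling reduces the worst-case cost by a factor of order at least $\sqrt K$ when $\log K\le\sqrt\Lambda$. This gain is specific to the set simple regret. It disappears if every Pareto arm must be returned.
3. **One order for both settings.** The upper bound holds with a deterministic budget, and the lower bound holds for the expected stopping time. Both are uniform over $\delta\le1/10$.

To our knowledge, these are the first minimax bounds for Pareto set identification with EVaR.

## 2. Problem Setting

Each arm $i\in[K]$ has an arbitrary reward distribution on $[0,1]$. We work with the loss $Y=1-X$, where $X$ is the reward, so both objectives are minimized. Fix $\tau\in(0,1)$ and put $L=\log(1/\tau)$. The objectives of an arm are its mean loss $\mu=\mathbb EY$ and its EVaR (Ahmadi-Javid, 2012),

$$\xi=\min_{\beta\ge0}F(\beta),\qquad F(\beta)=\beta\left(L+\log\mathbb E e^{Y/\beta}\right),\qquad F(0)=\operatorname{ess\,sup}Y .$$

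The function $F(\beta)-L\beta$ is continuous and nonincreasing, with values in $[\mu,1]$. Hence $\mu\le\xi\le1$, and the minimum is attained at some $\beta^*\le1/L$.

Write $j\succ i$ if $\mu_j<\mu_i$ and $\xi_j<\xi_i$. The Pareto set $D^+$ consists of the arms $i$ for which there is no such $j$. Put

$$M(i,j)=\max(\mu_j-\mu_i,\ \xi_j-\xi_i),\qquad m(i,j)=-M(i,j).$$

We use the gaps and the simple regret of Nonaga et al. (2025), with $\min\emptyset=\infty$:

$$\Delta_i=\begin{cases}\min\Big\{\min\limits_{j\in D^+\setminus\{i\}}\min\big(M(i,j),M(j,i)\big),\ \min\limits_{j\notin D^+}\big(M(j,i)^++\Delta_j\big)\Big\}& i\in D^+,\\[2mm] \max\limits_{j\in D^+,\ j\succ i}m(i,j)& i\notin D^+,\end{cases}$$

$$r_S=\max_{i\in S\triangle D^+}\Delta_i,\qquad r_{D^+}=0 .$$

Call an arm with $\Delta_i\ge\epsilon$ *required* if $i\in D^+$, and *forbidden* otherwise. Then $r_S<\epsilon$ exactly when $S$ contains every required arm and no forbidden arm. A forecaster returning $S$ is *correct* if $\mathbb P[r_S\ge\epsilon]\le\delta$ on every instance.

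**Fixed budget.** $N_b$ is the least $n$ such that some correct forecaster always makes at most $n$ pulls.

**Fixed confidence.** $N_c$ is the infimum, over correct forecasters, of the worst-case expectation of the stopping time $\widetilde n$. Clearly $N_c\le N_b$.

Throughout, $A\ge1$ is a constant and

$$\Lambda=L/\epsilon,\qquad \ell=\log(1/\delta),\qquad 2\le K\le e^{A\Lambda},\qquad \delta\le1/10,\qquad \epsilon\le\epsilon_0(\tau,A),$$

where $\epsilon_0$ is sufficiently small. All implicit constants depend only on $\tau$ and $A$. Define

$$H=1+\frac K\ell+\frac K{\Lambda^2},\qquad R=\sqrt{\Lambda^2+\log^2H},\qquad \Sigma=\Lambda+R-\frac{2\Lambda}{R}\sqrt{\Lambda+R},$$

$$s=\frac{\Sigma-\log H}2,\qquad t=\frac{\Sigma+\log H}2,\qquad N^*=\Lambda\,\ell\,\sqrt H\,e^{\Sigma/2}=\Lambda\ell e^t=\Lambda\ell He^s. \tag{1}$$

## 3. Screen-and-Challenge Algorithm

We first explain the design informally. An arm sampled about $ue^u$ times can hide an atom at loss $1$ that raises its EVaR by about $L/u$. We call $u$ the *depth*. Comparing two arms at depths $s$ and $t$ requires roughly $L/s+L/t\le2\epsilon$. Near $s=t$, this constrains $s+t$, and hence the product of the two sample sizes. If one candidate faces $K$ rivals, minimizing the total sample size at a fixed product gives the factor $\sqrt K$. The algorithm therefore first reduces the problem to a bounded number of expensive candidates.

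Oversampling a common comparator is familiar from Dunnett (1955), where it saves a constant factor. Staying with one rival until it is refuted resembles the coin search of Chandrasekaran and Karp (2014).

Put $\kappa=(1-\tau)/8$. The basic estimate is the empirical EVaR with its parameter $\beta$ bounded away from zero.

> **Algorithm 1: $\mathrm{UCB}_i(u,b,\lambda)$**, for $b\in[0,1/2]$ and $\lambda\ge1$.
>
> 1. Draw $n=\lceil20\lambda ue^u/\kappa\rceil$ fresh samples of arm $i$. Let $\widehat F$ be the function $F$ of their empirical distribution.
> 2. Put $\beta=(1-b)/u$ and $G=\{(1+k/4)\beta:\ k=0,\dots,\lceil8u/L\rceil\}$.
> 3. Return $\min_{\gamma\in G}\widehat F(\gamma)+4/(\tau u^2)$.

Put $\omega=3\log\Lambda$, $g=L/(4t)$ and $\eta=45/(\tau\Lambda^2)$. The constant $C_1$ is chosen in Appendix B.3.

> **Algorithm 2: Screen-and-Challenge.**
>
> **Screen.** For every arm compute $U_i=\mathrm{UCB}_i(s-\omega,0,\log(12K/\delta))$, and let $\hat\mu_i$ be the mean of the same samples. Put $U_{\min}=\min_kU_k$.
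>
> Arm $i$ is a *candidate* if $\hat\mu_i\le U_{\min}+\eta$, and $U_k>U_i$ for every $k\ne i$ with $|\hat\mu_k-\hat\mu_i|\le g$. A candidate is *critical* if $\hat\mu_i>U_{\min}-8\epsilon$, and *ordinary* otherwise.
>
> **Challenge.** For each candidate $i$:
>
> 1. Put $h=C_1$ if $i$ is critical and $h=-\omega$ otherwise. Let $J$ be the number of candidates of its type. Set
> $$s'=s+h,\quad t'=t+h,\quad \ell'=\log(9J/\delta),\quad b=\min\{\tfrac12,(U_i-3\epsilon)^+\},\quad v=(1-b)L/t'.$$
> 2. Compute $V=\max\{\mathrm{UCB}_i(t',b,\ell'),\ \hat\mu_i+\eta+v\}$ and the threshold $y=V+\epsilon-v-2\eta$.
> 3. List the *rivals*, the arms $j\ne i$ with $\hat\mu_j\le\hat\mu_i$. Put $\lambda=4+18\ell'/\Lambda^2$ and $B=2K+\lceil4\ell'/\lambda\rceil$.
> 4. While the list is nonempty, and at most $B$ times, take its first arm $j$ and delete it if $\mathrm{UCB}_j(s',b,\lambda)\ge y$.
> 5. Accept $i$ if the list is empty.
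>
> **Return** the accepted candidates.

### Theoretical Guarantees

The proofs are in Appendices A and B.

**Theorem 1 (Upper Bound for Fixed Budget).** *Algorithm 2 is correct and always makes $O(N^*)$ pulls.*

**Theorem 2 (Lower Bound for Fixed Confidence).** *Every correct forecaster has $\mathbb E\widetilde n=\Omega(N^*)$ on some instance whose arms each take at most three values.*

Put $n_0=\Lambda e^{\Lambda-\sqrt{2\Lambda}}$. If $\log K\le\sqrt\Lambda$, then $R=\Lambda+O(1)$, so $\Sigma/2=\Lambda-\sqrt{2\Lambda}+O(1)$. This gives the following.

**Corollary 3 (Minimax Sample Complexity).** *We have $N_c\asymp N_b\asymp N^*$. If $\log K\le\sqrt\Lambda$, then*

$$N_c\asymp N_b\asymp n_0\left(\ell+\sqrt{K\ell}+\frac{\sqrt K\,\ell}{\Lambda}\right).$$

In particular, when $K\le\min(\ell,\Lambda^2)$, the problem with $K$ arms costs only a constant factor more than the problem with two. The next result shows that the sublinear growth needs both adaptivity and the regret criterion.

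**Proposition 4 (Linear Lower Bounds).**

1. *A correct forecaster that fixes the number of pulls of each arm in advance needs $\Omega(Kn_0\ell)$ pulls.*
2. *Suppose that on every instance, with probability at least $9/10$, a forecaster returns all of $D^+$ and no forbidden arm. Then $\mathbb E\widetilde n=\Omega(Kn_0)$ on some instance.*

Up to ties, the requirement in part 2 is that of Auer et al. (2016). It is also implied by the displayed definition of an $\epsilon$-Pareto set in Nonaga et al. (2025).

## 4. Conclusion

No change to the confidence intervals or the selection rule can give RAMGapE a worst-case guarantee polynomial in $1/\epsilon$ under EVaR. The best possible guarantee has order $N^*$ in both settings, and it is attained by sampling candidates and rivals at different depths.

We have not optimized the constants or $\epsilon_0$, and Algorithm 2 is meant to establish tightness rather than to be used in practice. The leading constant remains open, as does the regime in which $\epsilon\log K$ is unbounded.

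## Appendix A. Geometry of the Gap Quantities

Every arm outside $D^+$ is dominated by an arm in $D^+$. Hence $i$ is forbidden if and only if some $j$ satisfies $\mu_j\le\mu_i-\epsilon$ and $\xi_j\le\xi_i-\epsilon$.

A required arm has a risk advantage of nearly $2\epsilon$ over every arm with a similar mean. This is what makes screening cheap.

**Lemma 5.** *Let $i$ be required and let $k\ne i$. Then $M(i,k)\ge\epsilon$. If moreover $d=|\mu_k-\mu_i|<\epsilon$, then $\xi_k\ge\xi_i+2\epsilon-d$.*

**Proof.** For $k\in D^+$, the first claim follows from the definition of $\Delta_i$. For $k\notin D^+$, choose $j\in D^+$ attaining $\Delta_k$. Then $\mu_k\ge\mu_j+\Delta_k$ and $\xi_k\ge\xi_j+\Delta_k$.

- If $j=i$, then $M(k,i)^+=0$. Thus $\Delta_k\ge\Delta_i\ge\epsilon$ and $\mu_k\ge\mu_i+\epsilon$.
- If $j\ne i$, then $M(i,k)\ge M(i,j)+\Delta_k\ge\epsilon+\Delta_k$.

This proves the first claim. If $d<\epsilon$, it gives $\xi_k-\xi_i=M(i,k)\ge\epsilon$, so $M(k,i)^+\le d$. Since $\Delta_i\ge\epsilon$, we must have $k\notin D^+$ and $\Delta_k\ge\epsilon-d$. The case $j=i$ is excluded by $d<\epsilon$. Therefore $\xi_k-\xi_i\ge\epsilon+\Delta_k\ge2\epsilon-d$. ∎

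## Appendix B. Theoretical Analysis

### B.1 The Balance between the Two Depths

Both bounds are governed by the function

$$\Phi(s,t)=\frac1s+\frac1t-\frac{2\sqrt{s+t}}{st}.$$

**Lemma 6.** *For any $H\in[1,2e^{A\Lambda}]$, the numbers in (1) satisfy*

$$\Lambda/2-O(\sqrt\Lambda)\le s\le t=O(\Lambda),\qquad t\ge\Lambda-O(\sqrt\Lambda).$$

*Uniformly for $|h|\le\omega$,*

$$L\,\Phi(s+h,t+h)=2\epsilon-Lh\,(s^{-2}+t^{-2})+O(\epsilon^2). \tag{2}$$

*In particular, $L/(s+h)+L/(t+h)=2\epsilon+O(\epsilon^{3/2})$.*

**Proof.** The size bounds follow from $\max(\Lambda,\log H)\le R=O(\Lambda)$. Write $\Sigma=\Sigma_0-d$, where $\Sigma_0=\Lambda+R$ and $d=2\Lambda\sqrt{\Sigma_0}/R$. Since $\Sigma_0^2-\log^2H=2\Lambda\Sigma_0$,

$$4st=2\Lambda\Sigma_0-2\Sigma_0d+O(\Lambda),$$

$$2\Lambda(\Sigma-2\sqrt\Sigma)=2\Lambda\Sigma_0-2\Lambda d-4\Lambda\sqrt{\Sigma_0}+O(\Lambda).$$

These agree up to $O(\Lambda)$, because $2Rd=4\Lambda\sqrt{\Sigma_0}$. Hence $\Lambda\Phi(s,t)=2+O(1/\Lambda)$, which is (2) at $h=0$. On $|h|\le\omega$, the derivative of $\Phi(s+h,t+h)$ is $-s^{-2}-t^{-2}+O(\Lambda^{-5/2})$. Integrating gives (2). ∎

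### B.2 Derivation of the Confidence Bound

The next lemma has two features that the algorithm needs. Its two error exponents differ by a factor $u^2$. Its width also shrinks when the mean lies below the level being tested.

**Lemma 7.** *Let $u$ be sufficiently large in terms of $\tau$. Let $U=\mathrm{UCB}(u,b,\lambda)$ for an arm with mean $\mu$ and risk $\xi$.*

*(a) If $\xi\ge b$, then $\mathbb P[U<\xi]\le e^{-\lambda}$.*

*(b) If $x\ge\max(\xi,b)$ and $w=\min\left\{\kappa,\ \dfrac{x-\mu}{x+1/(\kappa u)}\right\}$, then*

$$\mathbb P\left[U>x+\frac{(1-b)(L-w)}u+\frac5{\tau u^2}\right]\le e^{-\lambda u^2}.$$

**Proof.** Bars denote sample averages. First consider a grid point $\gamma\ne\beta$, so that $5\beta/4\le\gamma=O(1)$. For $y\ge b$, the variable $z=e^{(Y-y)/\gamma}$ lies in $[0,e^{4u/5}]$, and

$$F(\gamma)=y+\gamma\log(\mathbb Ez/\tau),\qquad \widehat F(\gamma)=y+\gamma\log(\bar z/\tau).$$

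The multiplicative Chernoff bounds, with relative deviation of order $u^{-2}$, have exponent $\Omega(nu^{-4}e^{-4u/5})$. Therefore

$$\begin{aligned}F(\gamma)\ge y&\implies\mathbb P[\widehat F(\gamma)\le y-u^{-2}]\le\exp(-\lambda e^{u/6}),\\ F(\gamma)\le y&\implies\mathbb P[\widehat F(\gamma)\ge y+u^{-2}]\le\exp(-\lambda e^{u/6}).\end{aligned}\tag{3}$$

**Part (a).** Put $z=e^{(Y-\xi)/\beta}\le e^u$ and $\psi=\mathbb E[z\mathbf 1\{z\ge e^{u/2}\}]$. Since $F\ge\xi$ everywhere, $\mathbb Ez^{1-1/u}\ge\tau$. We always have $z^{1-1/u}\le z+1/u$, and we have $z^{1-1/u}\le2z/3$ when $z\ge e^{u/2}$. Consequently

$$d:=\mathbb Ez-\tau+2/u\ \ge\ 1/u+\psi/3 .$$

It follows that

$$\mathbb Ez^2\le e^{u/2}\mathbb Ez+e^u\psi\le e^{u/2}(1+d)+3e^ud\le4e^ud .$$

For independent copies of a nonnegative variable, $\mathbb P[\bar z\le\mathbb Ez-d]\le\exp(-nd^2/(2\mathbb Ez^2))$ (Maurer, 2003). Here this is at most $\exp(-n/(8ue^u))\le e^{-2\lambda}$. Outside that event, $\bar z>\tau-2/u$, and so $\widehat F(\beta)\ge\xi-4/(\tau u^2)$. Apply (3) with $y=\xi$ to the other $O(u)$ grid points. A union bound proves (a).

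**Part (b).** Put $\theta=\beta^*/\beta$ and $y=x+\beta(L-w)$. It suffices to find $\gamma\in G$ with $\mathbb P[\widehat F(\gamma)>y+u^{-2}]\le e^{-\lambda u^2}$.

**Case 1: $\theta\ge1/2$.** Some $\gamma\in G\setminus\{\beta\}$ lies in $[\beta^*,\beta^*+3\beta/4]$. Since $w\le\kappa\le L/8$,

$$F(\gamma)\le\xi+3L\beta/4\le y .$$

Now apply (3).

**Case 2: $\theta<1/2$.** We take $\gamma=\beta$. Put $z=e^{(Y-x)/\beta}\le e^u$. If $\theta>0$, then $\mathbb Ez^{1/\theta}\le\tau$. If $\theta=0$, then $z\le1$. We first show that

$$\mathbb Ez\le1-w-\kappa\theta. \tag{4}$$

For $0\le Y\le x$,

$$z^\kappa\le\frac1{1+\kappa u(x-Y)}\le1-\frac{x-Y}{x+1/(\kappa u)} .$$

If $\theta=0$, this proves (4), because $z\le z^\kappa$. Suppose $\theta>0$. For $Y>x$ we have $z^\kappa\le1+\kappa\theta z^{1/\theta}$. So for all $Y$,

$$z^\kappa\le1-\frac{x-Y}{x+1/(\kappa u)}+\kappa\theta z^{1/\theta},$$

and thus $\mathbb Ez^\kappa\le1-w+\kappa\theta$.

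Let $\alpha=\theta(1-\kappa)/(1-\kappa\theta)\in[7\theta/8,1]$. It satisfies $(1-\alpha)\kappa+\alpha/\theta=1$, so AM–GM gives $z\le(1-\alpha)z^\kappa+\alpha z^{1/\theta}$. Hence

$$\mathbb Ez\le1-w+\kappa\theta-\alpha(1-w-\tau)\le1-w+\kappa\theta-7\kappa\alpha,$$

which implies (4).

Next put $q=\min(1/\theta,u)\ge2$ and $a=que^{-u}/10\le e^{-0.9u}$. Jensen's inequality gives $\mathbb Ez^q\le1$ and $\mathbb Ez^2\le1$. Treating $az\le1$ and $az>1$ separately,

$$e^{az}\le1+az+(az)^2+e^{qu/10}(az)^q .$$

Thus $\mathbb Ee^{az}\le1+a\mathbb Ez+2e^{-1.6u}$. By (4), $1-w+1/u-\mathbb Ez\ge\kappa/q$. Markov's inequality now gives

$$\mathbb P[\bar z\ge1-w+1/u]\le\exp\left(-n\left(\frac{a\kappa}q-2e^{-1.6u}\right)\right)\le\exp\left(-\frac{n\kappa ue^{-u}}{20}\right)\le e^{-\lambda u^2}.$$

Outside this event, $\widehat F(\beta)=x+\beta(L+\log\bar z)\le y+u^{-2}$. ∎

### B.3 Upper Bound for the Fixed-Budget Setting

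**Proof of Theorem 1.** We take $\epsilon_0$ small enough that $C_1\le\omega$. Every depth $u$ used is then at least $\Lambda/3$, so $5/(\tau u^2)\le\eta$. Also $\eta\asymp\epsilon^2$, $g\asymp\epsilon$ and $2\eta<g<\epsilon/2$.

**Step 1: the budget.** Since $\log K=O(\Lambda)$, screening costs

$$O\big(K(\ell+\Lambda)\Lambda e^{s}\Lambda^{-3}\big)=O(\Lambda\ell He^s)=O(N^*).$$

The empirical means of distinct candidates differ by more than $g$. So there are always $O(\Lambda)$ candidates. The critical ones have empirical means in an interval of length $8\epsilon+\eta$, so there are $O(1)$ of them.

In one challenge, $B\lambda=O(K+K\ell'/\Lambda^2+\ell')=O(\ell'H)$. Its cost is therefore

$$O\big(\ell'\Lambda e^{t'}+\ell'H\Lambda e^{s'}\big)=O\big(e^hN^*\ell'/\ell\big).$$

This is $O(N^*)$ for a critical candidate and $O(N^*\Lambda^{-3}\log\Lambda)$ for an ordinary one. The total is $O(N^*)$.

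**Step 2: screening.** Lemma 6 gives $L/(s-\omega)+\eta=2\epsilon-4g+O(\epsilon^{3/2})\le2\epsilon-2g$. By Hoeffding's inequality and Lemma 7 with $x=\xi_i$, the event

$$\mathcal E=\{\forall i:\ |\hat\mu_i-\mu_i|\le\eta\ \text{ and }\ \xi_i\le U_i\le\xi_i+2\epsilon-2g\}$$

has probability at least $1-\delta/3$. From now on, condition on screening data in $\mathcal E$.

Every required arm $i$ is a candidate. Indeed, $\mu_i>\xi_k$ would imply $\xi_i\ge\mu_i>\xi_k\ge\mu_k$, and so $k\succ i$. Thus $\mu_i\le\min_k\xi_k\le U_{\min}$. Moreover, if $k\ne i$ and $|\hat\mu_k-\hat\mu_i|\le g$, then $|\mu_k-\mu_i|<2g<\epsilon$. Lemma 5 then gives $U_k\ge\xi_k>\xi_i+2\epsilon-2g\ge U_i$.

Now fix a candidate $i$. We have $b\le(\xi_i-\epsilon)^+$. By Lemma 7, except with probability $2e^{-\ell'}$,

$$\max(\xi_i,\ \mu_i+v)\le V\le\xi_i+v+2\eta. \tag{5}$$

Condition also on a value of $V$ satisfying (5).

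**Step 3: required candidates are accepted.** Suppose $i$ is required. Every rival has $\mu_j\le\mu_i+2\eta<\mu_i+\epsilon$. Lemma 5 and (5) give $\xi_j\ge\xi_i+\epsilon\ge\max(y,b)$. By Lemma 7(a), each call fails to delete its rival with conditional probability at most $e^{-\lambda}$.

Rejection requires at least $B-K\ge B/2$ such failures. Since $\lambda\ge4$, its probability is at most

$$2^Be^{-\lambda B/2}\le e^{-\lambda B/4}\le e^{-\ell'} .$$

**Step 4: forbidden candidates are rejected.** Suppose $\mu_j\le\mu_i-\epsilon$ and $\xi_j\le\xi_i-\epsilon$. Then $j$ is a rival, and $x:=V-\epsilon\ge\xi_i-\epsilon\ge\max(\xi_j,b)$. We claim that

$$x-\mu_j\ge V-\mu_i\ge\chi v,$$

where $\chi=1$ for a critical candidate and $\chi=4$ for an ordinary one. The first case is (5). In the second, $\xi_i\ge U_{\min}-2\epsilon$ and $\mu_i\le U_{\min}-8\epsilon+\eta$. So $V-\mu_i\ge5\epsilon\ge4v$, using $t'\ge\Lambda-O(\sqrt\Lambda)$.

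Apply Lemma 7(b) to arm $j$ with this $x$ and $u=s'$, and let $w$ be as defined there. Except with probability $e^{-\lambda s'^2}$, a call on $j$ returns at most $x+(1-b)(L-w)/s'+\eta$. This is below $y=x+2\epsilon-v-2\eta$ provided that

$$\Psi:=(1-b)\left(W-\frac w{s'}\right)<2\epsilon-3\eta,\qquad\text{where } W=\frac L{s'}+\frac L{t'}=2\epsilon+O(\epsilon^{3/2}). \tag{6}$$

If $b=1/2$ or $w=\kappa$, then $\Psi\le2\epsilon-\Omega(\epsilon)$, and (6) holds.

Otherwise put $x'=x+1/(\kappa s')$. Then $w\ge\chi(1-b)L/(t'x')$. Since $b\ge U_i-3\epsilon\ge\xi_i-3\epsilon$, (5) gives $b\le x'\le b+O(\epsilon)$. In particular, $(1-b)^2/x'\ge1/x'-2$. Using AM–GM in the second inequality,

$$\Psi\le W-x'W-\frac{\chi L}{s't'x'}+O(\epsilon^2)\le W-\frac{2L\sqrt{\chi(s'+t')}}{s't'}+O(\epsilon^2).$$

The implicit constants here do not depend on $C_1$.

- For a critical candidate, the right side is $L\Phi(s',t')+O(\epsilon^2)$. By (2), it is at most $2\epsilon-LC_1/s^2+O(\epsilon^2)$. Choose $C_1$ large enough that (6) holds.
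- For an ordinary candidate, the right side is $L\Phi(s',t')-\Omega(\epsilon^{3/2})$. By (2), this equals $2\epsilon+O(\epsilon^2\log\Lambda)-\Omega(\epsilon^{3/2})$, so (6) holds again.

The probability that $j$ is ever deleted is therefore at most

$$Be^{-\lambda s'^2}\le3Ke^{\ell'}\,e^{-4\Lambda^2/9-2\ell'}\le e^{-\ell'} .$$

**Step 5: the error probability.** Each candidate causes an error with probability at most $3e^{-\ell'}=\delta/(3J)$. Each of the two types contributes at most $\delta/3$, and the failure of $\mathcal E$ contributes at most $\delta/3$. ∎

### B.4 Lower Bound for the Fixed-Confidence Setting

Write $\langle a\rangle$ for the point mass at loss $a$. For a distribution $\pi$, put $\pi^{[p]}=(1-p)\pi+p\langle1\rangle$.

**Lemma 8.** *Let $\pi=w\langle0\rangle+(1-w)\langle a\rangle$, where $0<a<1$ and $L_w:=L+\log(1-w)\ge L/2$. For large $u$ and $p=Le^{-u}/u$, the risk of $\pi^{[p]}$ is at least $a+(1-a)L_w/u$.*

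**Proof.** Put $\alpha=L_w/u\in[p,1]$ and $Q=(1-\alpha)\langle a\rangle+\alpha\langle1\rangle$. Then

$$\mathrm{KL}(Q\,\|\,\pi^{[p]})=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{(1-p)(1-w)}\le\alpha u-\log(1-w)=L .$$

The Gibbs variational inequality states that $\mathbb E_QY\le\beta\big(\mathrm{KL}(Q\|\nu)+\log\mathbb E_\nu e^{Y/\beta}\big)$ for all $\beta>0$. Taking $\nu=\pi^{[p]}$ shows that the risk is at least $\mathbb E_QY$. ∎

**Proof of Theorem 2.**

**Step 1: four distributions.** Put $s'=s-C_2$ and $t'=t-C_2$, where $C_2$ is a large constant. Define

$$b=(s'+t')^{-1/2},\quad v=\frac{(1-b)L}{t'},\quad \zeta=\frac{L+1}{t^2},\quad a=b+v-\epsilon-\zeta,\quad w=\frac va,$$

$$\pi=w\langle0\rangle+(1-w)\langle a\rangle,\qquad p=\frac{Le^{-s'}}{s'},\qquad p'=\frac{Le^{-t'}}{t'} .$$

For any $q\in[0,e^{-t^2}]$, we claim the following bounds.

| Distribution | Mean | Risk |
|---|---|---|
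| $\langle b\rangle$ | $b$ | $b$ |
| $\langle b\rangle^{[p']}$ | $\ge b$ | $\ge b+v$ |
| $\pi^{[q]}$ | $\le b-\epsilon$ | $\le b+v-\epsilon$ |
| $\pi^{[p]}$ | $\le b-\epsilon$ | $\ge b+\epsilon$ |

The mean of $\pi$ is $a-v=b-\epsilon-\zeta$, and $q\le p\le\zeta$. This gives the bounds on the means. The second risk bound is Lemma 8 with no mass at $0$. The third follows from $F(t^{-2})\le a+(L+\log2)/t^2\le a+\zeta$.

For the fourth, note that $b\asymp\sqrt\epsilon$, $a=b+O(\epsilon)$ and $w=L/(t'b)+O(\epsilon)=O(\sqrt\epsilon)$. By Lemma 8, the risk is at least

$$\begin{aligned}a+\frac{(1-a)L_w}{s'}&=b-\epsilon+(1-b)L\left(\frac1{s'}+\frac1{t'}\right)-\frac L{s't'b}+O(\epsilon^2)\\&=b-\epsilon+L\Phi(s',t')+O(\epsilon^2).\end{aligned}$$

The implicit constants do not depend on $C_2$ once $C_2\le\omega$. By (2), the last expression is at least $b+\epsilon$ if $C_2$ is large enough. Fix such a $C_2$.

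**Step 2: the instances.** In $\nu^0$, arm $1$ has distribution $\langle b\rangle$ and all other arms have $\pi^{[p]}$. All arms are then Pareto optimal, and the table shows that arm $1$ is required.

For $j\ge2$, obtain $\nu^j$ from $\nu^0$ by changing arm $1$ to $\langle b\rangle^{[p']}$ and arm $j$ to $\pi^{[q]}$. Now arm $1$ is forbidden. A correct forecaster therefore satisfies

$$\mathbb P_0[1\notin S]\le\delta,\qquad \mathbb P_j[1\in S]\le\delta. \tag{7}$$

Suppose $\mathbb E\widetilde n\le n:=cN^*$ on every instance whose arms take at most three values. By (1), for any prescribed constant $c'\in(0,1/64]$, a small enough $c$ gives

$$np'\le c'\ell,\qquad np\le c'\ell H .$$

We contradict (7) by changes of measure in the style of Mannor and Tsitsiklis (2004). Let $T_i$ be the final number of pulls of arm $i$.

**Case 1: $H\le2$.** Take $q=0$. Let $\nu^*$ be $\nu^0$ with arm $2$ changed to $\pi$. Under $\nu^*$, the event $\{\widetilde n\le8n\}$ has probability at least $7/8$.

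On that event, the likelihood ratios of $\nu^0$ and $\nu^2$ to $\nu^*$ are $(1-p)^{T_2}\ge e^{-16np}$ and $(1-p')^{T_1}\ge e^{-16np'}$. Both are at least $e^{-\ell/2}=\sqrt\delta$. Hence

$$2\delta\ge\mathbb P_0[1\notin S]+\mathbb P_2[1\in S]\ge\tfrac78\sqrt\delta,$$

which is false for $\delta\le1/10$.

**Case 2: $H>2$.** Take $q=e^{-t^2}$. In this case $\ell H\le2K(1+\ell/\Lambda^2)$. Choose $j\ge2$ with $\mathbb E_0T_j\le2n/K$, and let $Z$ count the losses equal to $1$ observed from arm $j$. Wald's identity gives

$$\mathbb E_0Z=p\,\mathbb E_0T_j\le4c'(1+\ell/\Lambda^2).$$

Put $k=\lfloor\ell/(4t^2)\rfloor$. Then $k+1=\Omega(1+\ell/\Lambda^2)$, so $\mathbb P_0[Z>k]\le1/8$ for small $c'$. The event $\{1\in S,\ \widetilde n\le8n,\ Z\le k\}$ thus has $\mathbb P_0$-probability at least $1-\delta-1/4\ge1/2$.

On this event, the likelihood ratio of $\nu^j$ to $\nu^0$ is

$$(1-p')^{T_1}\left(\frac qp\right)^Z\left(\frac{1-q}{1-p}\right)^{T_j-Z}\ge e^{-16np'-kt^2}\ge\sqrt\delta .$$

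So $\delta\ge\mathbb P_j[1\in S]\ge\sqrt\delta/2$, which is again false. ∎

### B.5 Other Lower Bounds

**Proof of Proposition 4.**

**Part 1.** In a fixed allocation of $n$ pulls, the two least sampled arms receive at most $2n/K$ pulls in total. Place the two-arm instances of Appendix B.4 on them, and give every other arm the distribution $\langle1\rangle$.

Under $\nu^0$, each added arm has gap at least $1-b\ge\epsilon$, so arm $1$ remains required. It remains forbidden under $\nu^2$. Thus (7) holds, and the added arms give no information. The two-arm lower bound uses correctness only through (7), so $2n/K=\Omega(n_0\ell)$.

**Part 2.** Use the distributions of Appendix B.4 with $H$ replaced by $1$ and $q=0$. Then $s=t=\Lambda-\sqrt{2\Lambda}$ and $p=p'\asymp1/n_0$. Give $\lfloor K/2\rfloor$ arms the distribution $\langle b\rangle^{[p]}$, and give the rest $\pi^{[p]}$.

Suppose $\mathbb E\widetilde n\le cKn_0$ on this instance, with $c$ small. Then some arm $i$ of the first group and some arm $j$ of the second satisfy $p\,\mathbb E[T_i+T_j]\le1/4$. The event $E$ that neither returns the loss $1$ has probability at least $3/4$.

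Changing arm $i$ to $\langle b\rangle$ gives it the smallest risk, so it belongs to $D^+$. Changing arm $j$ to $\pi$ instead makes $i$ forbidden. Each change has likelihood ratio at least $1$ on $E$. Therefore

$$\tfrac34\le\mathbb P[E,\ i\notin S]+\mathbb P[E,\ i\in S]\le\tfrac1{10}+\tfrac1{10},$$

a contradiction. ∎
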